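\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ci}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Un}{U}
\DeclareMathOperator{\SU}{SU}

\title{A Trainability Dichotomy for Wide Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
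\maketitle

\begin{abstract}
The Wishart process theory of quantum neural networks predicts that a network without barren plateaus becomes trainable once it has enough parameters. That theory is derived for ansatzes which generate the connected automorphism group of a Jordan algebra. We determine what happens for every \emph{wide} architecture, meaning one whose dynamical group is semisimple with all simple factors above an absolute size. Our setting is the worst case over input states and over observables in a given invariant subspace. There are two possibilities. If the subspace is a sum of independently controlled matrix \emph{Jordan triples}, the optimal loss can be computed in polynomial time, and after adding at most one phase gate per factor the loss on the group has no spurious local minima. Otherwise, some instance has a local minimum that is suboptimal by a constant fraction of the range of the loss, at every sufficiently large depth. In this second case, for observables of fixed degree, there are also instances with exponentially many local minima, and training is NP-hard. Hardness always holds for exponentially small error, and from degree three onward it holds for inverse polynomial error. The proof rests on one forbidden substructure, a Jordan algebra with a vector attached.
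\end{abstract}

\section{Introduction}

\subsection{Motivation}

A quantum neural network (QNN) is trained by minimizing a loss
\begin{equation}\label{eq:loss}
    \ell(\theta)=\Tr\bigl(\rho\,U_\theta^\dagger OU_\theta\bigr)
\end{equation}
over the parameters of a circuit $U_\theta$. Unstructured networks meet two obstacles: barren plateaus~\citep{mcclean} and poor local minima~\citep{anschuetz22,anschuetzkiani}. The usual remedy for the first is to confine the circuit to a small \emph{dynamical group} $G$~\citep{fontana,ragone,diaz}. The usual remedy for the second is to add parameters until the circuit can move freely in $G$~\citep{larocca}.

Anschuetz~\citep{anschuetz25} brought both remedies into one theory. The conjugates of $O$ generate a Jordan algebra, and the loss is described by Wishart matrices over its simple components. This leads to a proposed criterion: a QNN is trainable when its loss variance is at least inverse polynomial and its parameter count exceeds its ``degrees of freedom.'' The derivation takes $G$ to be the whole connected automorphism group of the algebra. In general $G$ is only a subgroup, and it is often a very small one. Matchgate circuits with quartic observables are an example.

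This leaves a basic question open. \emph{For which architectures does overparameterization remove poor local minima?} The Jordan algebraic networks might be representative of all structured networks, or they might be nearly the only ones that can be trained.

\subsection{Contributions}

We answer this question for wide architectures, those for which $G$ is locally a product of large orthogonal, special unitary and symplectic groups. These are the groups that appear in~\citep{anschuetz25}, but we let them act on a space $V$ of observables in an arbitrary representation. We ask for trainability for every input and every $O\in V$.

We find that Jordan structure is necessary, once Jordan algebras are enlarged to Jordan \emph{triples}, which are spaces of matrices closed under $XY^\dagger Z+ZY^\dagger X$. The loss on $G$ is free of spurious local minima exactly when $V$ is a sum of the triples of Table~\ref{tab:jordan}, each moved by its own factors of $G$, apart from a determinant obstruction that a phase gate removes. The same condition decides the complexity of training. For observables of fixed degree, and assuming $\mathrm{P}\neq\mathrm{NP}$,
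\begin{equation}
\begin{gathered}
    \text{$V$ is Jordan}\iff\text{no spurious local minima once phases are added}\\
    \iff\text{the optimal loss is computable in time $\poly(\dim V,\log\epsilon^{-1})$}.
\end{gathered}
\end{equation}
Here $\epsilon$ is the error. On the tractable side, local search on the phase-completed group succeeds from any starting point in $\poly(\dim V/\epsilon)$ steps. So if any algorithm trains a wide architecture efficiently to high precision, local search trains it too.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
Reference & Setting & Conclusion\\\hline
\citep{bott,dkv,brockett,rabitz,tsvelikhovskiy} & Adjoint and symmetric space orbits & No spurious local minima\\
\citep{gt} & Irreducible $V$ & Taut representations classified\\
\citep{gorodski} & Simple $G$ & Taut representations classified\\
\citep{schuch,bittel} & Particular variational families & NP-hard\\
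\citep{lly,llt} & Quadratic costs on Grassmann, Stiefel manifolds & NP-hard\\
\citep{rankone,nonsym} & Two reducible representations of $\mathrm{O}(n)$ & NP-hard\\\hline
This work & Every $V$, every wide $G$ & Dichotomy
\end{tabular}
\caption{\textbf{The closest earlier results.} The complexity half of our dichotomy concerns fixed degree.}\label{tab:prior}
\end{table}

Table~\ref{tab:prior} lists the closest earlier work. The absence of spurious minima on the tractable side is classical~\citep{bott,dkv}, and the determinant obstruction is known in quantum control~\citep{fouquieres}. Our main contribution is the converse. Its nearest relatives are the classifications of \emph{taut} representations, those whose generic linear functions on orbits are perfect Morse functions~\citep{gt,gorodski}. We borrow two tools from that literature: Kuiper's osculating space test~\citep{kuiper} and passage to slice representations. A failure of tautness may come from saddle points alone, so it does not by itself give local minima or hardness.

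Our forbidden substructure is the problem of maximizing
\begin{equation}\label{eq:intro_border}
    \re\Tr(AuBu^\dagger)+\re a^\intercal ub
\end{equation}
over unitary $u$. The real case was recently shown to be NP-hard~\citep{rankone}. We need the complex and quaternionic cases as well, together with control of the landscape, and we give one self-contained argument for all three.

\section{Preliminaries}

\subsection{Quantum Neural Networks}

An \emph{architecture} is a pair $(G,V)$. Here $G$ is the compact connected group generated by the gates. The \emph{module} $V$ is a real space of Hermitian operators closed under conjugation by $G$, such as all Majorana polynomials of given degrees. Operators commuting with $G$ only add a constant to the loss, so we take $V$ orthogonal to them.

Let $y=O$, let $-x$ be the projection of $\rho$ to $V$, and let $g$ be conjugation by $U_\theta^\dagger$. Minimizing Eq.~\eqref{eq:loss} then means maximizing
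\begin{equation}\label{eq:f}
    f(g)=\ip{x}{gy},\qquad g\in G.
\end{equation}
Every $x\in V$ occurs up to a positive factor, as one sees by perturbing the maximally mixed state. We therefore work with Eq.~\eqref{eq:f} for an arbitrary real orthogonal representation.

A \emph{trap} is a local maximum $g$ of $f$ that is not global. Its \emph{height} is $(\max f-f(g))/(\max f-\min f)$. An architecture is \emph{trap-free} if no $x,y\in V$ produce a trap.

Fix a sufficiently large absolute constant $n_0$. Up to a finite cover, $G=L\times\prod_\alpha G_\alpha$. Each $G_\alpha$ is $\mathrm{Spin}(n_\alpha)$, $\SU(n_\alpha)$ or $\mathrm{Sp}(n_\alpha)$ with $n_\alpha\geq n_0$, and $L$ collects the center and all other factors. We call $\prod_\alpha G_\alpha$ the \emph{wide part} of $G$, and call $G$ \emph{wide} if $L$ is trivial. The factor $G_\alpha$ acts on $n_\alpha$ \emph{modes} over $\F_\alpha=\R,\CC,\HH$, respectively. The \emph{degree} of an irreducible module is its order as a tensor in these modes (see Appendix~\ref{app:prelim}).

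\subsection{Jordan Triples}

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
Block & Action & Locked when\\\hline
$n\times k$ matrices over $\F$ (frames) & $gX$ & $\F=\CC$ and $k\geq n$\\
$n\times m$ matrices over $\F$ & $gXh^\dagger$, both factors over $\F$ & $\F=\CC$ and $n=m$\\
Traceless Hermitian over $\F$ & $gXg^\dagger$ & never\\
Skew-Hermitian over $\R$ or $\HH$ & $gXg^\dagger$ & never\\
Complex symmetric & $gXg^\intercal$ & always\\
Complex antisymmetric & $gXg^\intercal$ & $n$ is even
\end{tabular}
\caption{\textbf{Jordan blocks.} Each is a Jordan triple, after restoring the trace in the third row.}\label{tab:jordan}
\end{table}

\begin{definition}[Jordan module]
A module for a wide group is \emph{Jordan} if, up to trivial summands and automorphisms of the group, it is a direct sum of blocks from Table~\ref{tab:jordan} and no simple factor acts on two blocks. The \emph{phase completion} $\hat G$ is obtained by replacing each $\SU(n_\alpha)$ with $\Un(n_\alpha)$.
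\end{definition}

The third row contains the Wishart networks of~\citep{anschuetz25}. The third and fourth rows contain the networks whose observable lies in the Lie algebra of $G$~\citep{fontana,ragone}. A block is \emph{locked} when $G$ conserves the phase of a determinant or Pfaffian on it.

\section{Trainable Wide Networks Are Jordan Triples}

Formal statements of the results in this section are in Appendix~\ref{app:formal}. The first result classifies landscapes.

\begin{theorem}[Classification, informal]\label{thm:class}
A wide architecture is trap-free if and only if its module is Jordan and has no locked block. Every Jordan module is trap-free for $\hat G$. Every other module has a trap of height at least an absolute constant $c>0$.
\end{theorem}

Necessity extends to every compact connected group: if $(G,V)$ is trap-free, then $V$ is Jordan for the wide part of $G$. In particular, no added phases can repair a module that is not Jordan. The second result shows that the traps of such modules reflect a computational obstruction.

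\begin{theorem}[Complexity, informal]\label{thm:complexity}
Consider wide architectures of fixed tensor type on $n\to\infty$ modes. If the module is Jordan, the optimal loss can be computed to error $\epsilon$ in time $\poly(n,\log\epsilon^{-1})$. Otherwise this problem is NP-hard, and some instances have $2^{\Omega(n)}$ distinct local minimum values. If a summand has degree at least three, the problem is NP-hard already for $\epsilon=1/\poly(n)$.
\end{theorem}

The negative results are proved in three steps. First, adding the same large vector to both $x$ and $y$ confines good solutions near its stabilizer. Two such confinements reduce any non-Jordan module of fixed type to Eq.~\eqref{eq:intro_border}. Second, Eq.~\eqref{eq:intro_border} has a $3\times3$ instance with degenerate optima, which behaves as a spin. Copies of it placed at points $p_s$ of the real line interact antiferromagnetically with strength $(p_s-p_t)^{-2}$. Third, this spin chain has exponentially many local optima, and tight clusters of its spins can encode number partitioning.

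\section{Consequences for Landscape Theory}

\subsection{Overparameterization}

\begin{corollary}[No general overparameterization threshold]
Let $G$ be wide and let $V$ not be Jordan. There are $\rho$ and $O\in V$ such that every circuit $\theta\mapsto U_\theta$ with image $G$ has a local minimum of height at least $c$, whatever its number of parameters.
\end{corollary}

Indeed, every preimage of a trap under a continuous surjection is a trap of the same height. A circuit that repeats a generating set of rotations is surjective at all large depths.

Barren plateaus play no part in this. The function $f$ has mean zero and lies in a translation-invariant space of dimension at most $\dim V$, so its Haar variance is at least $\max f^2/\dim V$. At fixed degree the variance is thus inverse polynomial relative to the squared range of the loss. Large variance and many parameters therefore do not imply trainability, and the assumption on $G$ in~\citep{anschuetz25} cannot simply be dropped.

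\subsection{Fermionic Networks}

Matchgate circuits on $m$ qubits have $G=\mathrm{Spin}(2m)$. The Majorana monomials of degree $j$ span the module $\Lambda^j\R^{2m}$.

\begin{corollary}[Matchgates]
Let $V$ be spanned by the Majorana monomials with degrees in a fixed finite nonempty set of positive integers, and let $m$ be large. The architecture is trap-free if this set is $\{1\}$ or $\{2\}$. For every other set it has traps and is NP-hard to train in the sense of Theorem~\ref{thm:complexity}.
\end{corollary}

Linear and quadratic observables are thus each trainable, while their sums are not. Imposing a symmetry on the ansatz can also destroy trainability. General quadratic observables form a Jordan module for matchgates. Under the number-conserving subgroup $\SU(m)$ they split into a hopping block and a pairing block moved by the same factor, and this module is not Jordan.

\section{Conclusion}

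For wide networks, worst-case trainability can be read from the irreducible summands of the space of observables. The Jordan algebraic networks of~\citep{anschuetz25} and their close relatives are the only trainable ones. For all of them the optimal loss is classically computable from the projection of the input to $V$. This supports the suggested link between trainability and classical simulability~\citep{cerezo,anschuetz25}. An efficient training guarantee for any other wide architecture must restrict the instances or relax the accuracy, unless $\mathrm{P}=\mathrm{NP}$.

\subsubsection*{Reproducibility Statement}

Appendix~\ref{app:prelim} records the standard facts we use, and Appendix~\ref{app:formal} states the results formally. Appendix~\ref{app:positive} treats Jordan modules. Appendices~\ref{app:minor}, \ref{app:border} and~\ref{app:finish} treat all other modules. Limitations are collected in Appendix~\ref{app:open}.

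\appendix

\section{Preliminaries for the Formal Results}\label{app:prelim}

We write $\Un_n(\F)$ for $\mathrm{O}(n)$, $\Un(n)$ or $\mathrm{Sp}(n)$. Matrices carry the inner product $\re\Tr X^\dagger Y$ and its norm $|X|$. The \emph{defining module} of $G_\alpha$ is $W_\alpha=\F_\alpha^{n_\alpha}$, viewed as a real space with scalars acting on the right.

The \emph{degree} of an irreducible real module of a wide group is the $\ell^1$ norm, in standard coordinates, of a highest weight of its complexification. For an $\SU$ factor we minimize this norm over shifts by multiples of $(1,\dots,1)$. We use the following classical facts~\citep{gw}.

\begin{enumerate}
\item If the $n_\alpha$ are large compared with $d$, the irreducible modules of degree $d$ are the irreducible summands of the traceless tensors in $\bigotimes_\alpha W_\alpha^{\otimes d_\alpha}$ with $\sum_\alpha d_\alpha=d$. Traceless means that every invariant contraction of two legs vanishes. Equivariant maps between such modules are combinations of leg permutations and scalar multiplications on legs. In particular the action extends to $\prod_\alpha\Un_{n_\alpha}(\F_\alpha)$, with the same equivariant maps.
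\item The modules of degree one are the $W_\alpha$. Up to automorphisms, those of degree two are the last five rows of Table~\ref{tab:jordan} and the \emph{mixed} modules. A mixed module consists of rectangular matrices with action $gXh^\dagger$, where the two factors have different fields and the entries lie in the larger one.
\end{enumerate}

A \emph{family of fixed type} is obtained by fixing the fields and a finite list of tensor symmetry types, taking $L$ trivial, and letting all $n_\alpha=n$ grow. The \emph{training problem} asks for $\max_G f$ to additive error $\epsilon$, given the coordinates of $x,y\in V$ with $|x|,|y|\leq1$.

\section{Formal Statement of the Main Results}\label{app:formal}

\begin{theorem}[Jordan modules]\label{thm:pos}
Let $G$ be wide, let $V$ be Jordan, and let $|x|,|y|\leq1$.
\begin{enumerate}
\item[(a)] Let $0<\delta\leq1$. If $|\nabla f|\leq\delta^2$ and $\nabla^2f\preceq\delta$ at $g\in\hat G$, then $\max_{\hat G}f-f(g)\leq\poly(\dim V)\,\delta$. In particular $(\hat G,V)$ is trap-free.
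\item[(b)] $(G,V)$ is trap-free if and only if no block is locked.
\item[(c)] With $x,y$ given block by block, the training problem is solvable in time $\poly(\dim V,\log\epsilon^{-1})$.
\end{enumerate}
\end{theorem}

Derivatives are taken in the Frobenius metric. The first three derivatives of $f$ are bounded. So whenever the hypothesis of (a) fails, a step along the gradient or a top Hessian eigenvector gains $\Omega(\delta^4)$. This gives the local search bound in the introduction.

\begin{theorem}[All other modules]\label{thm:neg}
Let $G$ be compact and connected, and suppose $V$ is not Jordan for its wide part.
\begin{enumerate}
\item[(a)] $(G,V)$ has a trap. If $G$ is wide, it has a trap of height at least an absolute constant $c>0$.
\end{enumerate}
For a non-Jordan family of fixed type, the following also hold.
\begin{enumerate}
\item[(b)] Some $f$ has at least $2^{n/18-O(1)}$ distinct local maximum values.
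\item[(c)] The training problem is NP-hard when $\epsilon$ is written in binary.
\item[(d)] If a summand has degree at least three, it is NP-hard for $\epsilon=1/\poly(n)$.
\end{enumerate}
\end{theorem}

Together these imply Theorems~\ref{thm:class} and~\ref{thm:complexity}.

\section{Proofs for Jordan Modules}\label{app:positive}

Different blocks are moved by different factors, so it suffices to treat one block. For frames, $f(g)=\ip{xy^\dagger}{g}$. This is the landscape of the pair $(xy^\dagger,I)$ of square matrices under the two-sided action, since $gIh^\dagger=gh^\dagger$. Passing to that action changes the derivative bounds in (a) by constant factors. We write $\lesssim$ for inequalities up to a factor $\poly(\dim V)$.

\begin{proof}[Proof of Theorem~\ref{thm:pos}(a)]
Under $\hat G$, each of the last five rows of Table~\ref{tab:jordan} is the isotropy representation of a classical symmetric space. We use its restricted root decomposition $V=\mathfrak a\oplus\bigoplus_{\gamma>0}V_\gamma$~\citep{helgason}. Each unit $e\in V_\gamma$ corresponds to a Lie algebra element $\xi$, of bounded norm, with $\xi z=\gamma(z)e$ for all $z\in\mathfrak a$. The orbit of any $z\in V$ meets the closed positive chamber in one point $z^+$, and $\max f=\ip{x^+}{y^+}$~\citep{kostant}. Consequently $z\mapsto z^+$ is $1$-Lipschitz.

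We may assume $g=1$ and $x=x^+$. The gradient bound gives $\gamma(x)|y_\gamma|\lesssim\delta^2$, where $y_\gamma$ is the component of $y$ in $V_\gamma$. Obtain $x'$ from $x$ by setting to zero every simple root value below $\delta$. Obtain $y'$ from $y$ by deleting $y_\gamma$ whenever $\gamma(x')\neq0$. Those roots have $\gamma(x)\geq\delta$, so $|x-x'|+|y-y'|\lesssim\delta$.

Now $y'$ centralizes $x'$, so an element fixing $x'$ moves $y'$ into $\mathfrak a$. Assume this has been done. The second derivative of $\ip{x'}{gy'}$ along $\xi$ is $-\gamma(x')\gamma(y')$. Hence
\begin{equation}\label{eq:roots}
    -\gamma(x')\gamma(y')\lesssim\delta\quad\text{for every root }\gamma.
\end{equation}
Let $\omega_j$ be the basis dual to the simple roots $\gamma_j$. The optimality gap for $(x',y')$ is
\[
\sum_j\gamma_j(x')\ip{\omega_j}{y'^+-y'}.
\]
Fix $j$ with $\gamma_j(x')>0$. Use the Weyl subgroup fixing $\omega_j$ to move $y'$ to a point $y''$ on which all other simple roots are nonnegative. Then $\gamma_j(y'')=\gamma(y')$ for a root $\gamma$ with $\gamma(\omega_j)=1$. Such a root has $\gamma(x')\geq\gamma_j(x')$. By Eq.~\eqref{eq:roots}, $y''$ is within $\lesssim\delta/\gamma_j(x')$ of the positive chamber, and hence of $y'^+$. Since $\ip{\omega_j}{y''}=\ip{\omega_j}{y'}$, the $j$th term of the gap is $\lesssim\delta$. Letting $\delta\to0$ shows that there are no traps.
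\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}(b)]
Orbit maps are open, so trap-freeness depends only on the orbits. On an unlocked block, $G$ and $\hat G$ have the same orbits: either the added phases act trivially, or every matrix has a null vector on which a determinant can be corrected.

On a locked block let $x=y=e$, where $e$ is $I$, $(I\;0)$ or the standard symplectic form. Then $f(g)=\re\Tr Z$ with $Z=(g\cdot e)e^\dagger\in\SU(n)$. The central element $\exp(2\pi\ci/n)$ of one factor gives $Z=\exp(\ci\vartheta)I$ with $\vartheta\in\{2\pi/n,4\pi/n\}$. As $0<\cos\vartheta<1$, this is a local maximum of $\re\Tr$ on $\SU(n)$ with value below $f(1)=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}(c)]
On an unlocked block the optimum is $\ip{x^+}{y^+}$. It is computed from eigenvalues or singular values, and possibly the sign of a determinant or Pfaffian.

Consider a locked block, which we may take to consist of square matrices. Let $e^0=J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ in the antisymmetric case and $e^0=1$ otherwise. Applying one element of $\hat G$ to both vectors, take $x=\bigoplus_{i=1}^k x_ie^0$ with decreasing $x_i\geq0$. Let $y_i$ be the corresponding singular values of $y$. The optimum is Lipschitz in $x$ and $y$, so we may assume these values are positive and distinct. Let $\varphi$ be the argument of the determinant of $y$, or of its Pfaffian in the antisymmetric case.

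At a critical point $Y\in Gy$, both $xY^\dagger-Yx^\dagger$ and $Y^\dagger x-x^\dagger Y$ are scalar matrices. They have the same trace, so they are equal, and it follows that $xx^\dagger Y=Yx^\dagger x$. Thus $Y=\bigoplus_iy_{\pi(i)}\exp(\ci\vartheta_i)e^0$ for a permutation $\pi$ and angles with $\sum_i\vartheta_i\equiv\varphi$. Every such $Y$ lies in $Gy$. It remains to maximize $\sum_is_i\cos\vartheta_i$, where $s_i=x_iy_{\pi(i)}$.

With $\vartheta_i+\vartheta_j=\psi$ fixed, the best contribution of two terms is $(s_i^2+s_j^2+2s_is_j\cos\psi)^{1/2}$. Undoing an inversion of $\pi$ preserves $s_is_j$ and increases $s_i^2+s_j^2$. So we may take $\pi$ to be the identity.

By symmetry and continuity, assume $0\leq\varphi<\pi$. Taking absolute values of the angles and shrinking them, we may assume $\vartheta_i\geq0$ and $\sum_i\vartheta_i=\varphi$. At an optimum the angles are increasing and $s_i\sin\vartheta_i$ does not depend on $i$. Only $\vartheta_k$ can be obtuse, so
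\[
\varphi=\vartheta_k+\sum_{i<k}\arcsin\Bigl(\frac{s_k}{s_i}\sin\vartheta_k\Bigr).
\]
The right side is concave and $k$-Lipschitz on $[0,\pi]$, with endpoint values $0$ and $\pi$. The equation therefore has a unique solution. The optimum is Lipschitz in $\varphi$, so bisection computes it in polynomial time.
\end{proof}

\section{The Forbidden Substructure}\label{app:minor}

\subsection{Confinement to a Stabilizer}

Let a compact Lie group $K$, with Lie algebra $\mathfrak k$, act orthogonally on $V$. Let $\Lambda\geq\max(1,|v|)$. Call $v\in V$ \emph{$\Lambda$-regular} if every $g$ with $|gv-v|\leq1/\Lambda$ can be written as $\exp(\xi)h$ with $h\in K_v$ and $\|\xi\|_{\mathrm{op}}\leq\Lambda|gv-v|$. Every vector is regular for some $\Lambda$, since the orbit map is a submersion onto an embedded manifold. The next lemma is a quantitative form of the slice argument of~\citep{gt}.

\begin{lemma}[Confinement]\label{lem:slice}
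Let $v$ be $\Lambda$-regular, let $x,y\perp\mathfrak kv$, and let $f(g)=\ip x{gy}$. Put
\[
F_\varepsilon(g)=\varepsilon^{-2}\bigl(\ip{v+\varepsilon x}{g(v+\varepsilon y)}-|v|^2-\varepsilon\ip v{x+y}\bigr).
\]
For every closed $C\subseteq K$, $\max_CF_\varepsilon\to\max_{C\cap K_v}f$ as $\varepsilon\to0$, where $\max\emptyset=-\infty$. If $4\varepsilon\Lambda^3(|x|+|y|)\leq1$, then
\[
0\leq\max_KF_\varepsilon-\max_{K_v}f\leq4\Lambda^2|x|^2|y|^2\varepsilon^2.
\]
\end{lemma}

\begin{proof}
With $\delta=|gv-v|$ we have
\[
F_\varepsilon(g)=f(g)-\frac{\delta^2}{2\varepsilon^2}+\frac{\ip x{gv-v}+\ip y{g^{-1}v-v}}{\varepsilon}.
\]
We claim that $|\ip x{gv-v}|\leq\Lambda^3|x|\delta^2$, and that $g$ is within $2\Lambda\delta$ of $K_v$ in operator norm. Both claims are trivial when $\delta>1/\Lambda$. Otherwise they follow by expanding $\exp(\xi)$ and using $x\perp\xi v$. The same bound holds for $y$ and $g^{-1}$. Under the stated condition on $\varepsilon$, therefore, $F_\varepsilon\leq f-\delta^2/(4\varepsilon^2)$, with equality on $K_v$. Compactness gives the limit. The estimate follows from $f(g)\leq\max_{K_v}f+2\Lambda|x||y|\delta$ by maximizing over $\delta$.
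\end{proof}

\subsection{Reduction to the Bordered Problem}

For real symmetric $A,B$ and real vectors $a,b$, define the \emph{bordered objective}
\begin{equation}\label{eq:border}
    \Phi(u,r)=\re\Tr(AuBu^\dagger)+r\re a^\intercal ub,\qquad u\in\Un_N(\F),\quad r\in[0,1].
\end{equation}
The variable $r$ will absorb any symmetry left over after confinement. Removing the traces of $A$ and $B$ changes $\Phi$ by a constant.

By Appendix~\ref{app:prelim}, a module that is not Jordan contains one of the following:
\begin{enumerate}
\item[(A)] an irreducible module of degree $d\geq3$;
\item[(B)] a mixed module;
\item[(C)] two orthogonal irreducible modules of degree two on which a common factor acts;
\item[(D)] an irreducible module of degree two, and the defining module of a factor that acts on it.
\end{enumerate}
Fix such a submodule, of fixed tensor type. Replace $V$ by the sum of the corresponding isotypic components, which is invariant under $L$. The group $K=L\times\prod_\alpha\Un_{n_\alpha}(\F_\alpha)$ acts on it. Constants below may depend on the type and on the action of $L$.

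\begin{proposition}[Forbidden substructure]\label{prop:minor}
There are a field $\F$ and a constant $k_0$ such that, whenever all $n_\alpha>k_0+3N$, there exist $v_1,v_2\in V$, a linear map $\iota$ from traceless real symmetric $N\times N$ matrices to $V$, and a linear map $\iota':\R^N\to V$ with the following properties. Write $K_1=K_{v_1}$ and $K_2=(K_1)_{v_2}$.
\begin{enumerate}
\item[(i)] The images of $\iota$ and $\iota'$ are orthogonal to $\mathfrak kv_1$ and $\mathfrak k_1v_2$. Also $v_2\perp\mathfrak kv_1$.
\item[(ii)] For each $h\in K_2$ there is $(u,r)$ such that $\ip{\iota A+\iota'a}{h(\iota B+\iota'b)}=\Phi(u,r)$ for all $A,B,a,b$. Every pair $(u,1)$ occurs.
\item[(iii)] The vector $v_1$ is $\poly(N)$-regular for $K$, and $v_2$ is $\poly(N)$-regular for $K_1$.
\item[(iv)] All these tensors are supported on the first $k_0+3N$ modes. They do not depend on the $n_\alpha$ and can be computed in polynomial time.
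\end{enumerate}
In case (A) there is a second map $\iota''$ on traceless symmetric matrices, satisfying (i) and (iv), such that on $K_2$
\begin{equation}\label{eq:double}
\ip{\iota A+\iota''A'}{h(\iota B+\iota''B')}=\re\Tr(AuBu^\dagger)+\tau\re\Tr(A'uB'u^\dagger).
\end{equation}
Here $\tau\in[-1,1]$ depends on $h$, and every pair $(u,1)$ occurs.
\end{proposition}

\begin{proof}
\emph{Step 1: the choice of $v_1$.} The \emph{support} of a tensor is the smallest collection of $\F_\alpha$-subspaces $E_\alpha\subseteq W_\alpha$ that contains its legs. Suppose $v_1$ has support $(E_\alpha)$. The group $L$ acts by equivariant maps, so it preserves supports. Hence $K_1$ preserves each $E_\alpha$, and
\[
K_1=K_0\times G',\qquad G'=\prod_\alpha\Un(E_\alpha^\perp),\qquad K_0\subseteq L\times\prod_\alpha\Un(E_\alpha).
\]
Let $V^{(j)}$ consist of the tensors in $V$ with exactly $j$ legs in the spaces $E_\alpha^\perp$. They are traceless in those legs, so $V^{(j)}$ is a sum of $G'$-modules of degree $j$. It is invariant under $K_1$, and $\mathfrak kv_1\subseteq V^{(0)}\oplus V^{(1)}$.

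We choose $v_1$, with support of bounded dimension, so that the orthogonal complement of $\mathfrak kv_1$ contains two $G'$-modules. One is an irreducible $Q\subseteq V^{(2)}$. The other is a defining module $W\subseteq V^{(1)}$ of a factor that acts on $Q$.

In case (D) take $v_1=0$. In case (C) take a nonzero $v_1$ in one of the two modules, supported on at most two modes of each factor. The parts of the other module in $V^{(2)}$ and $V^{(1)}$ supply $Q$ and $W$. In case (B) suppose that the left factor has the smaller field $\F_1\subsetneq\F_2$, and let $v_1$ be the $(1,1)$ matrix unit. The complementary block is $Q$. The rest of the first column is $\F_2^{n-1}$. Only $\F_1^{n-1}$ is tangent to the orbit, and its complement supplies $W$.

In case (A) start with the real part of a highest weight vector. Let $v_1$ be the sum of $m$ translates of it, with $m$ even, whose supports are mutually orthogonal in every factor. Then $\dim E_\alpha=\Theta(m)$ for each factor that acts. Choose a maximal torus adapted to $E_\alpha\oplus E_\alpha^\perp$. The highest weight dominates a weight with $d$ entries $\pm1$ and all other entries zero. This weight and its permutations within each factor therefore occur. A tensor of order $d$ with such a weight has one leg in each of the $d$ corresponding coordinates.

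Place two of these coordinates outside the supports and the others inside. This shows that $V^{(2)}$ has a nonzero $G'$-weight of multiplicity $\Omega(m^{d-2})$. There are finitely many modules of degree two, and their nonzero weights have bounded multiplicity. So for large $m$ some $Q$ occurs in $V^{(2)}$ at least twice. Next place just one coordinate outside, in a factor that acts on $Q$. The defining module of that factor then occurs $\Omega(m^{d-1})$ times in $V^{(1)}$. It occurs only $O(m)$ times in $\mathfrak kv_1$. For a large constant $m$ a copy $W$ is left over.

\emph{Step 2: the choice of $v_2$.} From now on $Q$ and $W$ denote the standard matrix and vector models, and $j_Q,j_W$ denote isometric equivariant embeddings into $V$. Choose $e^0$ and $\F$ as follows.
\begin{center}
\begin{tabular}{l|c|l}
$Q$ & $e^0$ & $\F$\\\hline
Rectangular, mixed or not & $1$ & the smaller of the two fields\\
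Complex symmetric & $1$ & $\R$\\
Quaternionic skew-Hermitian & $\ci$ & $\CC$\\
Real antisymmetric & $J$ & $\CC\subset\R^{2\times2}$\\
Complex antisymmetric & $J$ & $\HH\subset\CC^{2\times2}$\\
Traceless Hermitian & $1$ & its own field
\end{tabular}
\end{center}
Let $e=I_N\otimes e^0$, except in the Hermitian case, where $e=\diag(2I_N,-I_{2N})$. Matrices are padded with zeros. Three facts can be read from the table.

First, the stabilizer of $e$ in $G'$ acts on the modes of $I_N\otimes e^0$ as $\Un_N(\F)$. It sends $B\otimes e^0$ to the block matrix $((uBu^\dagger)_{ij}e^0)_{ij}$. The corresponding part of $W$ is $\R^N\otimes W^0$ for a left $\F$-module $W^0$.

Second, $A\otimes e^0$ is orthogonal to $\mathfrak g'e$, because Hermitian and skew-Hermitian matrices are orthogonal.

Third, let $\mathbb D=\operatorname{End}_{G'}(Q)$. This is a division algebra of scalars acting entrywise. Outside the Hermitian case, for each unit $\zeta\in\mathbb D$ there is a unitary $g^0$ on the modes of $e^0$ with $g^0\cdot e^0=\zeta^{-1}e^0$. In the five rows, respectively, use a scalar in the larger field, a square root of $\zeta^{-1}$, the quaternion $\mathrm j$, a reflection, and again a square root. (In the third and fourth rows the only nontrivial unit is $-1$.) In the Hermitian case $\mathbb D=\R$, and $|ge+e|\geq1$ for all $g$, so only $\zeta=1$ will arise.

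Fix a unit $w\in W^0$, and put
\[
v_2=j_Qe,\qquad\iota A=j_Q(A\otimes e^0)/|e^0|,\qquad\iota'a=j_W(a\otimes w).
\]
In case (A), define $\iota''$ like $\iota$, using an orthogonal second copy of $Q$. The embeddings are given by fixed tensor formulas, so (iv) holds.

For (i), orthogonality to $\mathfrak kv_1$ comes from Step 1. The space $\mathfrak k_1v_2$ lies in the $Q$-isotypic component, so it is orthogonal to the image of $\iota'$. For $\iota$ and $\iota''$, the second fact handles $\mathfrak g'$. By Schur's lemma, an element of $\mathfrak k_0$ contributes $\ip{A\otimes e^0}{\zeta e}$ for some $\zeta\in\mathbb D$. This is a multiple of $\Tr A=0$.

\emph{Step 3: the landscape on $K_2$.} Let $h=(\kappa,g)\in K_0\times G'$, and put $\zeta=j_Q^\intercal\kappa j_Q\in\mathbb D$. Then
\begin{equation}\label{eq:dist}
|hv_2-v_2|^2=|\zeta ge-e|^2+(1-|\zeta|^2)|e|^2.
\end{equation}
So for $h\in K_2$ we have $|\zeta|=1$, $\kappa j_Q=j_Q\zeta$ and $\zeta ge=e$. By the third fact, $g$ is $I_N\otimes g^0$ followed by an element fixing $e$, which acts as some $u\in\Un_N(\F)$. It follows that $\ip{\iota A}{h\iota B}=\re\Tr(AuBu^\dagger)$.

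Similarly, $j_W^\intercal\kappa j_W$ is right multiplication by a scalar of modulus at most one. Hence $\ip{\iota'a}{h\iota'b}=\ip w{(a^\intercal ub)w'}$ for some $w'\in W^0$ with $|w'|\leq1$. The functional $z\mapsto\ip w{zw'}$ on $\F$ has the form $r\re(z\omega)$, with $r\in[0,1]$ and $|\omega|=1$. Replacing $u$ by $u\omega$ does not change $uBu^\dagger$, since $B$ is real. Cross terms between $Q$ and $W$ vanish by Schur's lemma. Taking $\kappa=1$ gives every pair $(u,1)$. This proves (ii).

In case (A), $\kappa$ preserves the first copy of $Q$, so cross terms between the two copies vanish. Put $X=uB'u^\dagger$. The second copy contributes $|e^0|^{-2}\sum_{ij}A'_{ij}\ip{e^0}{\zeta'(X_{ij}e^0)}$ for some $\zeta'\in\mathbb D$ with $|\zeta'|\leq1$. Since $A'$ is symmetric and $X_{ij}+X_{ji}=2\re X_{ij}$, this gives Eq.~\eqref{eq:double} with $\tau=\ip{e^0}{\zeta'e^0}/|e^0|^2$.

\emph{Step 4: regularity.} Multiplying on both sides by elements of $G'$, any element of $K$ can be made to act on only $2\dim E_\alpha$ modes of each factor. Regularity of $v_1$ thus reduces to a fixed compact group, where its constant is $O(1)$.

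Now suppose $h=(\kappa,g)$ moves $v_2$ by $\delta\leq1/\poly(N)$. Say that two elements are \emph{close} if their distance is at most $\poly(N)\delta$. The fixed group $K_0$ acts on the fixed space $\operatorname{Hom}_{G'}(Q,V^{(2)})$. By Eq.~\eqref{eq:dist}, $\kappa$ moves the subspace $j_Q\mathbb D$ by $O(\delta)$. Regularity of the projector onto this subspace shows that $\kappa$ is close to an element that preserves it. We may therefore assume $|\zeta|=1$. After absorbing $I_N\otimes g^0$, it remains to show that if $ge$ is close to $e$, then $g$ is close to the stabilizer of $e$.

The projectors onto the row and column spaces of $e$, and its spectral projectors in the Hermitian case, are fixed polynomials in $e$ and $e^\dagger$. So $g$ is close to block diagonal. Replacing its diagonal blocks by their polar factors makes it block diagonal. This settles the Hermitian case. In the rectangular case the left and right blocks are close, and we replace the one over the larger field by the other. In the remaining cases the condition on the block is $\Theta(g)=g$. Here $\Theta(g)=e\bar ge^{-1}$ over $\CC$, and $\Theta(g)=ege^{-1}$ otherwise. This is an involutive real $*$-automorphism, so it fixes the polar factor of $(g+\Theta(g))/2$, which is close to $g$. Thus $h$ is close to $K_2$, and taking a logarithm proves (iii).
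\end{proof}

\section{The Bordered Problem}\label{app:border}

\subsection{A Single Spin}

\begin{lemma}[Three-mode gadget]\label{lem:gadget}
Let $D=\diag(0,1,4)$. For $u\in\Un_3(\F)$ and $r\in[0,1]$, put
\[
f_0(u,r)=8r\re u_{11}-\re\Tr(DuDu^\dagger).
\]
Then $f_0\leq0$. If $f_0=0$, then $r=1$ and $u_{11}$ is a real number in $[1/4,1]$. Both endpoints occur.
\end{lemma}

\begin{proof}
The lower right $2\times2$ block $M$ of $u$ has singular values $1$ and $|u_{11}|$. Let $\Delta=\diag(1,2)$. The product of the singular values is multiplicative over all three fields, so for $\Delta M\Delta$ it equals $4|u_{11}|$. Therefore
\[
\re\Tr(DuDu^\dagger)=|\Delta M\Delta|^2\geq8|u_{11}|\geq8r\re u_{11}.
\]
Equality in the first inequality makes $\Delta M\Delta$ a nonzero multiple of a unitary. Then $M$ has condition number at most $4$, so $|u_{11}|\geq1/4$. Equality in the second then forces $r=1$ and $u_{11}>0$. The endpoints are attained by the swap of modes $2$ and $3$, and by the rotation of modes $1$ and $3$ with cosine $1/4$.
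\end{proof}

\subsection{Interacting Spins}

Let $p_1,\dots,p_S$ be distinct rationals, and let $w_s>0$ and $h_s$ be rational. Define
\[
\mathcal I(\sigma)=\sum_sh_s\sigma_s-\sum_{s<t}J_{st}\sigma_s\sigma_t,\qquad J_{st}=\frac{w_s^2w_t^2}{(p_s-p_t)^2},\qquad\sigma\in[-1,1]^S.
\]
Put $N=3S$. For $u\in\Un_N(\F)$ define $\sigma_s(u,r)=(8r\re u_{3s-2,3s-2}-5)/3$.

\begin{lemma}[Simulating a spin chain]\label{lem:spins}
Given these data and $\eta>0$ in binary, one can compute in polynomial time a bordered objective $\Phi$, and an increasing affine function $F$ of $\Phi$, with two properties.
\begin{enumerate}
\item[(i)] If $F(u,r)\geq\min\mathcal I-1$, some $\sigma\in[-1,1]^S$ has $|\sigma(u,r)-\sigma|\leq\eta$ and $F(u,r)\leq\mathcal I(\sigma)+\eta$.
\item[(ii)] For each $\sigma\in\{\pm1\}^S$, some $u$ has $|\sigma(u,1)-\sigma|\leq\eta$ and $F(u,1)\geq\mathcal I(\sigma)-\eta$.
\end{enumerate}
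\end{lemma}

\begin{proof}
Implied constants in this proof are at most exponential in a polynomial of the input length, and do not depend on $\varepsilon$. Let $P=\bigoplus_sp_sI_3$. For numbers $c_s$ chosen below, set
\[
A=P+\varepsilon\bigoplus_sw_sD,\quad B=P-\varepsilon\bigoplus_sw_sD,\quad a=4\varepsilon\bigoplus_sw_s(1+\varepsilon^2c_s)e_1,\quad b=2\varepsilon\bigoplus_sw_se_1.
\]
We will take $F=\frac29\bigl(\varepsilon^{-4}(\Phi-|P|^2)-C\bigr)$ for a constant $C$ that does not depend on $\varepsilon$.

We have $\Phi=|P|^2-\frac12|[P,u]|^2+O(\varepsilon)$. So for small $\varepsilon$ we need only consider $|[P,u]|\leq\varepsilon^{1/3}$. Let $\bigoplus_su_s$ be a nearest block diagonal unitary in geodesic distance. Then $u=\exp(X)\bigoplus_su_s$, where $X$ is skew-Hermitian, has zero diagonal blocks, and has norm $O(\varepsilon^{1/3})$.

Put $m_s=(u_s)_{11}$ and $Z_{st}=e_1(u_te_1)^\dagger-(u_se_1)e_1^\dagger$, so that $|Z_{st}|^2=2-2\re(m_sm_t)$. The trace term of $\Phi$ has no part linear in $X$, because the other matrices in it are block diagonal. Expanding gives
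\begin{align*}
\Phi-|P|^2={}&\varepsilon^2\sum_sw_s^2f_0(u_s,r)+8r\varepsilon^4\sum_sw_s^2c_s\re m_s\\
&+\sum_{s<t}\Bigl(8r\varepsilon^2w_sw_t\ip{Z_{st}}{X_{st}}-(p_s-p_t)^2|X_{st}|^2\Bigr)+O\bigl(\varepsilon^{1/3}|X|^2+\varepsilon^4|X|\bigr).
\end{align*}
Completing the square in $X$ yields
\begin{equation}\label{eq:expand}
\varepsilon^{-4}(\Phi-|P|^2)\leq\varepsilon^{-2}\sum_sw_s^2f_0(u_s,r)+R+O(\varepsilon^{1/3}),
\end{equation}
where
\[
R=8r\sum_sw_s^2c_s\re m_s+32r^2\sum_{s<t}J_{st}\bigl(1-\re(m_sm_t)\bigr).
\]
For any $u_s$ and $r$, equality holds in Eq.~\eqref{eq:expand} up to its error term for a suitable $X=O(\varepsilon^2)$.

When every $f_0(u_s,r)$ vanishes, Lemma~\ref{lem:gadget} gives $r=1$ and $m_s=(5+3\sigma_s)/8$ with $\sigma_s\in[-1,1]$. The quadratic part of $R$ is then $-\frac92\sum_{s<t}J_{st}\sigma_s\sigma_t$. Choose the $c_s$ and $C$ so that $R=C+\frac92\mathcal I(\sigma)$ there. Property (ii) follows from the endpoint cases of Lemma~\ref{lem:gadget}.

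Under the hypothesis of (i), Eq.~\eqref{eq:expand} and $f_0\leq0$ give $|f_0(u_s,r)|=O(\varepsilon^2)$. Apply the \L ojasiewicz inequality~\citep{bcr} on the fixed compact semialgebraic set $\Un_3(\F)\times[0,1]$. It bounds the distance to the zero set of $f_0$ by $C_0|f_0|^\nu$, with absolute constants $C_0,\nu>0$. Since $R$ is Lipschitz in $r$ and the $m_s$, property (i) holds with error $O(\varepsilon^{1/3}+\varepsilon^{2\nu})$. An $\varepsilon$ with polynomially many bits makes all errors smaller than $\eta$.
\end{proof}

\subsection{Hardness of the Inverse-Square Chain}

The first lemma shows that a cluster of spins with finite-difference weights acts as a single spin.

\begin{lemma}[Locking a cluster]\label{lem:lock}
Let $c_l=(-1)^{k-l}\binom kl$ for $0\leq l\leq k$, and let $E_0(\sigma)=\sum_{l<l'}c_lc_{l'}\sigma_l\sigma_{l'}/(l-l')^2$. Every nonconstant $\sigma\in\{\pm1\}^{k+1}$ has $E_0(\sigma)\geq E_0(1,\dots,1)+k!^{-2}$.
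\end{lemma}

\begin{proof}
Let $P$ be the polynomial of degree at most $k$ with $P(l)=\sigma_l$. Put $\Gamma(x,y)=(P(x)-P(y))/(x-y)$. The polynomial $\Gamma^2$ has total degree at most $2k-2$, and $\sum_lc_ll^j=0$ for $j<k$. Hence $\sum_{l,l'}c_lc_{l'}\Gamma(l,l')^2=0$. Separating the diagonal terms gives
\[
E_0(\sigma)-E_0(1,\dots,1)=-\frac14\sum_{l\neq l'}c_lc_{l'}\Gamma(l,l')^2=\frac14\sum_lc_l^2P'(l)^2.
\]
The right side is positive, since $P'$ is nonzero of degree below $k$. The left side is an integer multiple of $k!^{-2}$.
\end{proof}

\begin{lemma}[Hardness of the chain]\label{lem:chain}
It is NP-hard to estimate $\max\mathcal I$ to additive error $1/20$, even with all $h_s=0$.
\end{lemma}

\begin{proof}
The function $\mathcal I$ is multilinear, so it suffices to minimize the energy $-\mathcal I$ over signs. We reduce from \textsc{Partition}~\citep{gj}: given positive integers $z_1,\dots,z_m$, decide whether $\sum_iz_i\chi_i=0$ for some signs $\chi_i$.

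Put $k=2m+1$ and $R_i=M^i$, where $M>k$ is chosen below. Let $P_i$ be the polynomial of degree at most $k$ with
\[
P_i(0)=z_i,\qquad P_i(-2)=z_iR_i^2,\qquad P_i(1)=\dots=P_i(k-1)=0.
\]
Its degree is exactly $k$, since a lower degree would force $R_i^2=k(k+1)/2$. Lagrange interpolation gives $|P_i(x)|\leq2z_iR_i^2(|x|+k)^k$.

Write $P_i(x)=\sum_{j\leq k}t_{ij}\,x(x-1)\cdots(x-j+1)$. Cluster $i$ consists of the points $p_{il}=R_i(1+l\delta)$ for $0\leq l\leq k$. Define charges $q_{il}$ by
\[
\sum_lq_{il}\phi(p_{il})=\sum_{j\leq k}t_{ij}\delta^{-j}\sum_{l\leq j}(-1)^{j-l}\binom jl\phi(p_{il})\quad\text{for all functions }\phi.
\]
As $\delta\to0$, this functional tends to $\phi\mapsto\sum_jt_{ij}R_i^j\phi^{(j)}(R_i)$, which sends $x^\nu$ to $P_i(\nu)R_i^\nu$ for every integer $\nu$. Also $q_{il}=t_{ik}\delta^{-k}(c_l+O(\delta))$. Here and below, implied constants are exponential in a polynomial of $\log M$ and the input length.

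Take $w_{il}^2=|q_{il}|$, and absorb the sign of $q_{il}$ into the spin. The energy inside cluster $i$ is
\[
t_{ik}^2R_i^{-2}\delta^{-2k-2}\bigl(E_0(\sigma_{i\cdot})+O(\delta)\bigr).
\]
The energy between clusters is $O(\delta^{-2k})$ in every configuration. By Lemma~\ref{lem:lock}, for small $\delta$ each minimizer is a constant $\chi_i$ on cluster $i$.

On such configurations the energy is a computable constant plus $\sum_{i<i'}(\tilde J_{ii'}+O(\delta))\chi_i\chi_{i'}$. Expanding $(y-x)^{-2}$ in powers of $x/y$ gives
\[
\tilde J_{ii'}=\sum_{\nu\geq0}(\nu+1)P_i(\nu)P_{i'}(-\nu-2)R_i^\nu R_{i'}^{-\nu-2}.
\]
The term $\nu=0$ equals $z_iz_{i'}$, and the terms $1\leq\nu<k$ vanish. Since $R_i^2\leq M^{k-1}$, the remaining terms have total absolute value at most
\[
4z_iz_{i'}M^{k-1}\sum_{\nu\geq k}(3\nu)^{2k+1}M^{-\nu}\leq z_iz_{i'}\,k^{Ck}/M
\]
for an absolute constant $C$.

Choose $M$ and then $\delta$, each with polynomially many bits, and round the $w_{il}$ to polynomially many bits. Up to a known constant, the minimum energy is then within $1/10$ of $\frac12\min_\chi(\sum_iz_i\chi_i)^2$. This quantity is zero if a partition exists and at least $1/2$ otherwise.
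\end{proof}

\section{Proofs for All Other Modules}\label{app:finish}

In Proposition~\ref{prop:minor} the last mode of each factor is unused. We can correct determinants on that mode, so the functions considered below take the same joint values on $G$ as on $K$.

\begin{proof}[Proof of Theorem~\ref{thm:neg}(c)]
Start with an instance of Lemma~\ref{lem:chain}, and convert it to a bordered objective by Lemma~\ref{lem:spins}. The upper bound in that lemma holds for every $r$, and the lower bound is attained at $r=1$. By Proposition~\ref{prop:minor}(ii), the maximum over $K_2$ therefore determines $\max\mathcal I$ to the required accuracy. Apply Lemma~\ref{lem:slice} first to $(K_1,v_2)$ and then to $(K,v_1)$. Its hypotheses hold by parts (i) and (iii) of the proposition, and both values of $\varepsilon$ need only polynomially many bits. Normalizing and rounding the resulting vectors gives an instance of the training problem.
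\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(b)]
Let $F$ and \emph{probes} $\phi_1,\dots,\phi_k$ be continuous real functions on a compact space. For $\chi\in\{\pm1\}^k$, let $M_\chi$ be the maximum of $F$ on the set where all $\chi_j\phi_j\geq0$. Let $M_0$ be its maximum on the set where some $\phi_j=0$. Call $F$ \emph{separated} if the $M_\chi$ are distinct and all exceed $M_0$. Each $M_\chi$ is then attained in an open set where $F\leq M_\chi$, so it is a local maximum value.

Take $S=2k$ spins with $w_s=1$, $p_{2j-1}=jM$, $p_{2j}=jM+1$, $h_{2j-1}=0$ and $h_{2j}=2^{-j-2}$. Use the probes $\phi_j=\sigma_{2j}$. As $M\to\infty$, $\mathcal I$ tends uniformly to $\sum_j(h_{2j}\sigma_{2j}-\sigma_{2j-1}\sigma_{2j})$. For this limit,
\[
M_\chi=k+\sum_j\chi_jh_{2j}>k-\tfrac14,\qquad M_0\leq k-\tfrac34,
\]
and each $M_\chi$ is attained at a corner of the cube. For large $M$ and small $\eta$, Lemma~\ref{lem:spins} thus gives a separated function on $K_2$.

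Each probe is an affine function of a matrix coefficient $\ip{\iota'e_i}{g\iota'e_i}$, so it extends continuously to $K$. By the first assertion of Lemma~\ref{lem:slice}, separation survives both confinements. We obtain $2^k$ distinct local maximum values whenever $n>k_0+18k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(d)]
The regularity constants are polynomial, so Lemma~\ref{lem:slice} preserves inverse polynomial gaps. It suffices to prove hardness at that accuracy for Eq.~\eqref{eq:double}.

Let $C$ be a real symmetric matrix supported on the edges of a bipartite graph. Take $A'=C$, and let $B'$ have zero diagonal and off-diagonal entries $1/2$. Let $A=B$ be the traceless part of $T\diag(1,\dots,N)$. The first term of Eq.~\eqref{eq:double} is $|A|^2-\frac12|[A,u]|^2$, and $u$ is within $2|[A,u]|/T$ of a diagonal unitary. So for polynomially large $T$, the maximum minus $|A|^2$ approximates
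\[
\max_{z_i\in\F,\ |z_i|=1}\ \sum_{i<j}C_{ij}\re(z_i\bar z_j)
\]
to any prescribed inverse polynomial error. The factor $\tau$ cannot increase this maximum, because negating one side of the bipartite graph negates the sum. Maximizing over one side, we can realize any sum of moduli of real linear forms in the variables on the other side.

Let $\beta=\dim_\R\F$, and take a \textsc{MaxCut} instance with $m$ edges~\citep{gj}. Use a variable $z_i$ for each vertex and $\beta-1$ further variables $w_l$. Consider
\[
\sum_{\text{edges }ij}|z_i-z_j|+M\sum_{(z,w)}\bigl(|z+w|+|z-w|-2\sqrt2\bigr).
\]
The second sum runs over all pairs $(z_i,w_l)$ and all pairs $(w_l,w_{l'})$ with $l<l'$. Each bracket vanishes when $z\perp w$ and is at most $-\ip zw^2/4$. At a maximum, all these inner products are therefore $O(\sqrt{m/M})$. Each $z_i$ is then within $O(\sqrt{m/M})$ of $\pm w_0$, where $w_0$ is a unit vector orthogonal to all $w_l$. The maximum is thus twice the maximum cut, up to $O(m^{3/2}M^{-1/2})$. A polynomial $M$ completes the reduction.
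\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(a)]
Consider first cases (B)--(D). For large enough $n_0$, the proof of part (b) with $k=1$ gives a trap, for any $L$. Now suppose $G$ is wide. The instance is supported on a bounded number $m$ of modes, so $f$ and its probe depend only on the $m\times m$ corner of each $g_\alpha$. For $n_\alpha>2m$ this corner ranges over all contractions. Hence $M_+$, $M_-$, $M_0$ and $\min f$ do not depend on the $n_\alpha$. Cases (B)--(D) comprise finitely many types, so the height has an absolute lower bound.

In case (A) the degree may be unbounded, and we use Kuiper's test~\citep{kuiper,gt} instead. Let $\lambda$ be a highest weight of the summand, with coordinates summing to zero in each $\SU$ factor. Call a weight \emph{near} if it differs from $\lambda$ or $-\lambda$ by a sum of at most two roots of the wide part. Such a difference has $\ell^1$ norm at most four and at most four nonzero coordinates. We claim that some Weyl conjugate of $\lambda$ is not near.

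Call two coordinates in one factor \emph{active} if a Weyl element acting only on them changes $\lambda$. For $\SU$ this means that their entries differ. For the other groups it means that they are not both zero. Suppose there are $15$ disjoint active pairs. Acting on three disjoint groups of five pairs gives three conjugates that pairwise differ in at least ten coordinates. If all three were near, two of them would differ in at most eight. This proves the claim in that case.

Otherwise $\lambda=\lambda'+\lambda_0$, where $\lambda'$ has at most $28$ nonzero coordinates, and $\lambda_0$ is constant on each factor and zero outside the $\SU$ factors. Then $\|\lambda'\|_1=d\geq3$. Choose a permutation $\pi$ that moves the support of $\lambda'$ off itself. We have $\|\pi\lambda-\lambda\|_1=2d>4$. The weight $\pi\lambda+\lambda$ has norm $2d>4$ if $\lambda_0=0$, and has more than four nonzero coordinates otherwise. This proves the claim.

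Let $y$ be the real part of a weight vector of weight $\lambda$ in the complexified summand. Let $z$ be the real part of a weight vector in it whose weight is not near. Both are nonzero. The group $L$ preserves weights, so $z$ is orthogonal to $y$, $\xi y$ and $\xi^2y$ for every $\xi\in\mathfrak g$. With $x=z+\delta y$ and $\delta>0$,
\[
f(\exp\xi)=\delta|y|^2-\tfrac\delta2|\xi y|^2+O(|\xi|^3).
\]
Restricting $\xi$ to a complement of the stabilizer algebra shows that $y$ is a strict local maximum on its orbit. So the identity is a local maximum of $f$.

By irreducibility, $g\mapsto\ip z{gy}$ is not identically zero. It has mean zero. Choose the sign of $z$ so that its maximum is at least the absolute value of its minimum. As $\delta\to0$, the value at the identity tends to zero, and the height of this trap tends to a limit of at least $1/2$.
\end{proof}

\section{Open Questions}\label{app:open}

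Our results concern the worst case over inputs and over observables in $V$. They do not classify the trap-free orbits of a single fixed observable. They also do not describe typical instances, or the chance that a random initialization reaches a trap.

For groups with small simple factors or a center, we prove only that the wide part must be Jordan. Some hypothesis on width is needed for the full classification. For instance, $\SU(2)\times\mathrm{Sp}(n)$ has a taut, and hence trap-free, module that is cubic in the first factor~\citep{gt}.

Finally, for modules of degree at most two our hardness proof uses exponentially small error. We do not know whether the bordered problem has a fully polynomial approximation scheme. A strongly NP-hard version of Eq.~\eqref{eq:border} would extend the dichotomy to inverse polynomial error, through Proposition~\ref{prop:minor}.

\end{document}
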